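\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\acosh}{acosh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\df}{\mathit{df}}
\newcommand{\SEF}{\mathrm{SEF}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\es}{\varnothing}

\title{On the minimum strength of covariates\\ to produce a regression table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression table reports the coefficient of a treatment under several choices of groups of controls. We ask how strongly the controls must be associated with the treatment and the outcome for a given table to be possible. When the table records only t-statistics, the answer has a closed form: it is the largest total variation of $\asinh(t/\sqrt{\df})$ along a nested sequence of specifications. In particular, making almost every specification significant takes no more strength than making a single one significant. When the table records estimates and standard errors, the answer is given by a semidefinite program, and nested comparisons no longer determine it. We prove that they determine it within a factor of $2$, or $(q+3)/2$ for $q$ coefficients, and that these constants are best possible even if all subsets of the groups are reported. For one coefficient, nested comparisons are exact for every table if and only if the specifications form a lattice without crowns.
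\end{abstract}

\section{Introduction}

An empirical paper rarely rests on one regression. The usual table starts from a baseline, adds groups of controls in various combinations, and ends with all of them. Multiverse analyses and specification curves extend this to thousands of combinations \citep{steegen,simonsohn}. Readers then judge the finding by how the estimate moves across the table, and by how often it is significant.

For two regressions, the algebra of such movements is well understood. The changes in the estimate and in its standard error are governed by two partial $R^2$ values of the added covariates \citep{hosman,cinelli}. From these formulas, \citet{tsao} obtain the least strength that turns an insignificant coefficient into a significant one, and a bound on the t-statistic under any subset of the controls. Such bounds, like the extreme bounds of \citet{leamer} and \citet{granger}, concern one specification at a time. But all columns of a table are computed from the same covariates. In the application of \citet{tsao}, 510 of 4,096 specifications are significant. Do 510 reversals require stronger covariates than one? How strong must covariates be to produce a whole table? Can this be read off by comparing nested regressions, which is all that the omitted variable bias formulas do?

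Here we answer these questions for ordinary least squares (OLS), with controls that enter in sufficiently large groups. We first determine which tables can occur at a given strength. We then solve the problem in closed form for tables of t-statistics, where nested comparisons turn out to be enough. Finally, we show that estimates and standard errors obey further inequalities, which link regressions that are not nested. We find the largest possible effect of these inequalities, and the families of specifications on which they have none. All results are finite-sample facts about least squares and use no distributional assumptions.\footnote{Other recent work on collections of specifications has different aims. \citet{prallon} studies the distance between the estimands of robustness checks, \citet{dang} count the analytic decisions that must change to overturn a claim, and \citet{hu} study the search for an auxiliary variable that flips a sign.}

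The closest precedent we know is the theorem of \citet{cover}, that the error rates of subsets of Gaussian measurements can be ordered in any way compatible with inclusion. It concerns one monotone quantity, whereas a table of estimates and standard errors concerns a matrix. Gaps between pairwise and joint realizability on a partially ordered set are also known for stochastic orders \citep{fill} and for Blackwell experiments \citep{brooks}. We credit individual techniques where they are used.

\section{Preliminaries}

\subsection{Problem setup}

Fix an outcome $Y$, a treatment $D$ and baseline covariates $\bX$, measured on $n$ units. Let $\bZ=(\bZ_1,\dots,\bZ_p)$ be $p$ groups of further covariates, observed or not, such that $(\bX,D,Y,\bZ)$ has full column rank. A \emph{specification} is a set $S\subseteq[p]=\{1,\dots,p\}$. It stands for the regression of $Y$ on $D$, $\bX$ and the groups in $S$. Write $\hat\lambda_S$, $\widehat{\mathrm{se}}_S$ and $\df_S$ for the coefficient of $D$, its classical standard error and the residual degrees of freedom, and $t_S=\hat\lambda_S/\widehat{\mathrm{se}}_S$. (For a null value $\lambda_0\neq0$, replace $Y$ by $Y-\lambda_0D$.) We remove the degrees of freedom by setting
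\[
\sigma_S:=\sqrt{\df_S}\;\widehat{\mathrm{se}}_S,\qquad
z_S:=\asinh(\hat\lambda_S/\sigma_S)=\asinh\big(t_S/\sqrt{\df_S}\big).
\]
Thus $z_S$ is Fisher's transform of the partial correlation of $Y$ and $D$.

Let $\cS$ be a family of $J$ specifications that contains $\es$ and $[p]$. A \emph{table} is a list of pairs $(\hat\lambda_S,\sigma_S)\in\mathbb R\times(0,\infty)$, $S\in\cS$, whose entry at $\es$ is the observed baseline. It is \emph{complete} if $\cS$ contains every subset of $[p]$. A \emph{chain} is a sequence $\es=S_0\subset S_1\subset\dots\subset S_k=[p]$ in $\cS$.

Let $R^2_Y=R^2_{Y\sim\bZ|D\bX}$ and $R^2_D=R^2_{D\sim\bZ|\bX}$ be the sample partial $R^2$ values of all the groups together. We measure the \emph{strength} of $\bZ$ by
\begin{equation}\label{eq:L}
L:=-\tfrac12\log\{(1-R^2_Y)(1-R^2_D)\}.
\end{equation}
Given the table, nothing is lost by using one number. Indeed, the table reveals the standard error factor $\SEF=\sigma_{[p]}/\sigma_\es=\{(1-R_Y^2)/(1-R_D^2)\}^{1/2}$, so that
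\begin{equation}\label{eq:R2}
R^2_Y=1-e^{-L}\,\SEF,\qquad R^2_D=1-e^{-L}/\SEF .
\end{equation}

\begin{remark}\label{rmk:size}
Our lower bounds on $L$ hold for groups of any size, including single columns. For statements of existence we assume throughout that the group sizes are fixed in advance, that each is at least $6J^2$, and that $n$ is large enough for the rank condition to be satisfiable. Some assumption of this kind is needed. With single columns, a complete table has $2^p-1$ free entries but depends on only $O(p^2)$ correlations.
\end{remark}

\subsection{Omitted variable bias as a distance}

Let $W$ be the $n\times2$ matrix of residuals of $(D,Y)$ on $\bX$. Let $P_S$ project onto the span of the groups in $S$, after residualizing them on $\bX$, and put $M_S=W^\top(I-P_S)W$. The formulas of least squares give $L=\frac12\log(\det M_\es/\det M_{[p]})$ and
\[
\frac{M_S}{\sqrt{\det M_S}}=B_S:=\frac1{\sigma_S}
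\begin{pmatrix}1&\hat\lambda_S\\ \hat\lambda_S&\hat\lambda_S^2+\sigma_S^2\end{pmatrix}.
\]
A table therefore reveals each $M_S$ up to a positive scalar, and we identify it with the list $(B_S)$. Any positive definite matrix of determinant one has this form. Define
\[
\delta(B,B'):=\log\{\text{largest eigenvalue of }B^{-1}B'\}.
\]
The next lemma collects classical facts. It identifies $\delta$ with the distance between $(\hat\lambda,\sigma)$ and $(\hat\lambda',\sigma')$ in the hyperbolic upper half-plane. We write $M\succeq M'$ if $M-M'$ is positive semidefinite.

\begin{lemma}\label{lem:dist}
Let $M,M'$ be positive multiples of $B,B'$. Then $M\succeq M'$ if and only if $\delta(B,B')\le\frac12\log(\det M/\det M')$. In that case, equality holds if and only if $M-M'$ is singular. Moreover,
\begin{equation}\label{eq:cosh}
\cosh\delta(B,B')=1+\frac{(\hat\lambda-\hat\lambda')^2+(\sigma-\sigma')^2}{2\sigma\sigma'}\ \ge\ \cosh(z-z').
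\end{equation}
\end{lemma}

\begin{definition}[Nested length]
The nested length of a table and that of its t-statistics are
\[
V:=\max_{\text{chains}}\sum_{j=1}^k\delta(B_{S_{j-1}},B_{S_j}),\qquad
V_t:=\max_{\text{chains}}\sum_{j=1}^k|z_{S_j}-z_{S_{j-1}}|.
\]
\end{definition}

Both are longest paths in an acyclic graph on $\cS$, and so are easy to compute. The family $(M_S)$ is \emph{decreasing}, meaning that $M_S\succeq M_T$ for $S\subseteq T$. Summing Lemma~\ref{lem:dist} along a chain gives
\begin{equation}\label{eq:lower}
L\ \ge\ V\ \ge\ V_t .
\end{equation}
No argument that uses only nested comparisons can improve on $V$. If $V_S$ is the length of the longest nested sequence from $\es$ to $S$, then the matrices $e^{-V_S}B_S$ are decreasing, match the table, and correspond to strength $V$. The question is whether any covariates produce such matrices.

\section{Results}

We begin with the exact minimum strength of an arbitrary table. We then compare it with the two bounds in \eqref{eq:lower}, first for t-statistics alone and then for estimates with standard errors.

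\subsection{On the tables that covariates can produce}

\begin{definition}[Minimum strength of a table]
The minimum strength $L^*$ of a table is the infimum of $L$ over all $\bZ$ that produce every entry of the table exactly.
\end{definition}

\begin{theorem}[Semidefinite characterization of $L^*$]\label{thm:sdp}
For every table, $L^*$ is finite, and $e^{-L^*}$ is the value of the following program in scalars $s_S$ and a symmetric matrix $K$ with $2\times2$ blocks $K_{ST}$, $S,T\in\cS$:
\begin{equation}\label{eq:sdp}
\max\ s_{[p]}\quad\text{s.t.}\quad s_\es=1,\quad K\succeq0,\quad K_{ST}=s_TB_T\ \text{ whenever }S\subseteq T .
\end{equation}
For every $L>L^*$ there are covariates of strength $L$ that produce the table.
\end{theorem}

By \eqref{eq:R2}, this describes all pairs $(R_Y^2,R_D^2)$ compatible with the table, except possibly for one endpoint. The constraints are necessary because they hold for the rescaled Gram matrix of the residuals $(I-P_S)W$. For sufficiency, we split the fitted values of each specification among its groups, in such a way that they can be recovered only when all of these groups are in the regression. This is a real-valued version of secret sharing for general access structures \citep{ito,benaloh}.

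\subsection{On the minimum strength to produce given t-statistics}

Suppose now that only the t-statistics are prescribed. Then the weaker bound in \eqref{eq:lower} is the answer.

\begin{theorem}[Closed-form solution for t-statistics]\label{thm:t}
Prescribe any real numbers $(z_S)_{S\in\cS}$, with $z_\es$ as observed. They are produced by covariates of strength $L$ for every $L>V_t$, and for no $L<V_t$. The covariates can be chosen with $\SEF=\cosh z_\es/\cosh z_{[p]}$.
\end{theorem}

\begin{remark}
In large samples this $\SEF$ is $1+O(1/\df)$, so both partial $R^2$ values can be taken close to $1-e^{-V_t}$. To first order, the required $R^2$ is the largest total movement of the t-statistic along a chain, divided by $\sqrt{\df}$. For a table of two regressions, the second at the critical value, $1-e^{-V_t}$ agrees up to $O(\df^{-3/2})$ with the robustness value for insignificance of \citet{tsao}.
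\end{remark}

\begin{remark}
The quantity $V_t$ is the variation norm of a set function in the sense of \citet{aumann}. The proof uses their decomposition into a difference of monotone functions. The two monotone parts become the log residual variances of the sum and of the difference of the standardized $D$ and $Y$.
\end{remark}

We can now treat patterns of significance. Let $z^*>|z_\es|$ be a critical value on the scale of $z$. For $F\subseteq\cS\setminus\{\es\}$, let $a(F)$ be the largest number of times that a chain enters or leaves $F$. This is the alternation number familiar from the study of negations in circuits \citep{markov}.

\begin{corollary}[Minimum strength of a pattern of significance]\label{cor:pattern}
The infimum of $L$ over covariates with $|z_S|\ge z^*$ for all $S\in F$, and $|z_S|\le|z_\es|$ for all $S\in\cS\setminus F$, is $a(F)\,(z^*-|z_\es|)$.
\end{corollary}

\begin{example}
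If $F$ is nonempty and closed under adding groups, then $a(F)=1$. A complete table has such families of every size from $1$ to $2^p-1$. Any strength above the minimum for one reversal is therefore compatible with any positive number of significant specifications, up to $2^p-1$. Making one intermediate specification significant, and no other, has $a(F)=2$. Making significance depend on the parity of $|S|$ has $a(F)=p$.
\end{example}

\subsection{On what nested comparisons miss}

Theorem~\ref{thm:t} suggests that $L^*=V$ for every table. This already fails with three groups.

\begin{example}\label{ex:triangle}
Let $p=3$. Let $\theta_1,\theta_2,\theta_3$ be unit vectors in the plane at angles of $120^\circ$, and let $\phi_i$ be a unit vector orthogonal to $\theta_i$. All covariates satisfy
\begin{equation}\label{eq:bell}
\sum_{i=1}^3\Big\{\theta_i^\top(M_\es-M_{\{i\}})\theta_i+\phi_i^\top(M_{[3]\setminus\{i\}}-M_{[3]})\phi_i\Big\}\ \le\ \tfrac32\tr(M_\es-M_{[3]}).
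\end{equation}
For $r>0$, consider the complete table with
\[
B_\es=B_{[3]}=I,\qquad B_{\{i\}}=B_{[3]\setminus\{i\}}=e^{-r}\theta_i\theta_i^\top+e^{r}\phi_i\phi_i^\top .
\]
The shortest and longest regressions sit at the center of an equilateral triangle, and the others at its vertices. Then
\[
L^*=4r,\qquad\text{whereas}\qquad V=2r+\acosh(\cosh^2r+\tfrac12\sinh^2r)<4r .
\]
For small $r$ the ratio is about $4/(2+\sqrt3)\approx1.07$. These claims are proved in the appendix. Inequality \eqref{eq:bell} is a relative of Tsirelson's bound for the chained Bell inequalities \citep{wehner}.
\end{example}

Larger tables obey many more inequalities of this kind, and one might expect their combined effect to grow without limit. Our main theorem gives its exact size.

We state it for a treatment $D$ with $q$ columns, and write $d=q+1$. A table then lists the vector $\hat\lambda_S$ and its classical covariance matrix. This again amounts to listing the $d\times d$ matrix $M_S$ up to scale, that is, its multiple $B_S$ of determinant one. We keep $L=\frac12\log(\det M_\es/\det M_{[p]})$ and multiply $\delta$ by $d/2$. The first two assertions of Lemma~\ref{lem:dist} are unchanged. Theorem~\ref{thm:sdp} holds with $d\times d$ blocks, with $e^{-2L^*/d}$ as the value of \eqref{eq:sdp}, and with $d^2(d+1)J^2/2$ in place of $6J^2$ in Remark~\ref{rmk:size}.

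\begin{theorem}[Sharp comparison with the nested length]\label{thm:factor}
Every table satisfies
\[
V\ \le\ L^*\ \le\ \frac{q+3}{2}\,V .
\]
In particular, $V\le L^*\le2V$ for a single coefficient. The upper constant is best possible: for every $c<(q+3)/2$ and every $v>0$, there is a complete table with $V\le v$ and $L^*>cv$.
\end{theorem}

\begin{remark}
The upper bound does not depend on $p$, on $\cS$ or on the size of the entries. It comes from the fact that the moment of inertia of an ellipsoid increases with the ellipsoid. Sharpness takes more work. We consider tables that sample the whole order $\succeq$ ever more finely, and show that in the limit the residuals must be built from scalar monotone pieces. The constant then follows from a fourth-moment calculation on the sphere, the real analogue of the one that limits the estimation of a quantum state \citep{massar}. Since $v$ is arbitrary, the gap persists for covariates as weak as one likes.
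\end{remark}

Many tables in practice have a simple layout, and for these the gap disappears. Order $\cS$ by inclusion. It is a \emph{lattice} if any two members have a least upper bound and a greatest lower bound within $\cS$. A \emph{crown} consists of distinct members $x_1,y_1,\dots,x_k,y_k$, with $k\ge3$, among which the only strict inclusions are $x_i\subset y_i$ and $x_{i+1}\subset y_i$, indices being taken modulo $k$.

\begin{theorem}[When nested comparisons are exact]\label{thm:crown}
Let $q=1$. Then $L^*=V$ for every table on $\cS$ if and only if $\cS$ is a lattice that contains no crown.
\end{theorem}

\begin{remark}
The condition holds when groups are added cumulatively, when each group is added alone to the baseline, and when each group is dropped alone from the longest regression. It also holds whenever $J\le5$. It fails for $p\ge3$ if the add-one and drop-one specifications are reported together. It is weaker than chordality of the graph of nested pairs, the condition for completing arbitrary partial positive semidefinite matrices \citep{grone}, because the blocks in \eqref{eq:sdp} have a special form.
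\end{remark}

For $J=3$ we obtain the exact range of an unreported specification, given the two extreme ones.

\begin{corollary}[Range of an intermediate specification]\label{cor:ellipse}
Fix $B_\es$, $B_{[p]}$ and the strength $L$. Every specification $S\ne\es,[p]$ satisfies
\[
\delta(B_\es,B_S)+\delta(B_S,B_{[p]})\le L,\qquad\text{and hence}\qquad
\Big|z_S-\frac{z_\es+z_{[p]}}2\Big|\le\frac L2 .
\]
Every $B_S$ for which the first inequality is strict is produced by some covariates with the given $B_\es$, $B_{[p]}$ and $L$.
\end{corollary}

The centering at the midpoint parallels the extreme bounds of \citet{leamer} for the estimate. With $\df_\es=100$, $t_\es=1$ and $R_Y^2=R_D^2=0.08$, Example~1 of \citet{tsao} bounds all t-statistics by $1.83$. If the longest regression is also known to leave the estimate unchanged, Corollary~\ref{cor:ellipse} lowers this to $1.42$.

\section{Numerical Examples}

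\subsection{Patterns of significance}

In the vote-by-mail application of \citet{tsao}, the t-statistic is $0.118$ on $4{,}307$ degrees of freedom. Taking this regression as the baseline, $z^*-|z_\es|\approx0.0281$ at the 5\% level. By \eqref{eq:L}, the larger of the two partial $R^2$ values is at least $1-e^{-L}$. Corollary~\ref{cor:pattern} thus requires $2.77\%$ for a single reversal, which matches their robustness value to the digits reported. If further controls bring $|z_S|$ back to its baseline level, the requirement is $5.46\%$. If each of twelve controls in turn switches between these two levels, it is $28.6\%$. As lower bounds, these figures hold whatever the sizes of the groups.

\subsection{Information in the standard errors}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}\toprule
Groups included & none & 1 & 2 & 1 and 2\\\midrule
Estimate & 0.10 & 0.25 & 0.10 & 0.12\\
Standard error & 0.10 & 0.10 & 0.09 & 0.10\\
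t-statistic & 1.00 & 2.50 & 1.11 & 1.20\\\bottomrule
\end{tabular}
\caption{A hypothetical table. We take $\sqrt{\df_S}\approx50$ in every column.}
\label{tab:toy}
\end{table}

In Table~\ref{tab:toy}, the t-statistic moves most along the chain through $\{1\}$. This gives $V_t\approx0.056$, so partial $R^2$ values of about $5.4\%$ can account for the last row. The longest chain for the distance \eqref{eq:cosh} passes instead through $\{2\}$, where the t-statistic barely moves, and gives $V\approx0.211$. By Theorem~\ref{thm:crown} this is $L^*$. Since $\SEF=1$, the controls must explain about $19\%$ or more of the residual variation of both $Y$ and $D$.

\section{Discussion}

The strength that a pattern of significance requires depends on how often the verdict changes along nested specifications. It does not depend on the share of specifications that are significant. A bound on partial $R^2$ that permits one reversal therefore places no limit on that share, unless something is also known about the sizes of the groups or the correlations among them.

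A reader can also use the results in the other direction. Published estimates and classical standard errors give, through $V$ and \eqref{eq:R2}, lower bounds on the association of the controls with both the outcome and the treatment. The second of these is seldom reported. For the common layouts of Theorem~\ref{thm:crown} the bound on $L$ is exact, and for any layout it is at least half of the best possible.

Our constructions use large and nearly collinear groups, so knowledge of the design may justify larger lower bounds. The proof that the constant $2$ is sharp uses compactness, and does not say how many groups are needed to approach it. Finally, Theorem~\ref{thm:t} minimizes the joint strength \eqref{eq:L}. When only t-statistics are prescribed, we have not determined the full tradeoff between $R_Y^2$ and $R_D^2$.

\appendix
\section*{Appendix: Deferred proofs}

We work with general $d\ge2$ in the proofs of Theorems~\ref{thm:sdp} and~\ref{thm:factor} and of the lemmas that serve them, and with $d=2$ elsewhere.

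\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Write $M=sB$ and $M'=s'B'$. Then $M\succeq M'$ exactly when the largest eigenvalue of $B^{-1}B'$ is at most $s/s'$, and in that case $M-M'$ is singular exactly when the two are equal. Also $\frac12\log(\det M/\det M')=\frac d2\log(s/s')$. For $d=2$ the eigenvalues of $B^{-1}B'$ are $e^{\pm\delta}$, so $\cosh\delta=\frac12\tr(B^{-1}B')$, which is the equality in \eqref{eq:cosh}. Substituting $(\hat\lambda,\sigma)=\rho\,(\tanh z,\sech z)$ with $\rho>0$ gives
\[
\cosh\delta=\frac{\rho^2+\rho'^2}{2\rho\rho'}\cosh z\cosh z'-\sinh z\sinh z'\ \ge\ \cosh(z-z').\qedhere
\]
\end{proof}

Call a family $(M_S)_{S\in\cS}$ of symmetric $d\times d$ matrices \emph{coherent} if there are matrices $R_S$, each consisting of $d$ vectors in a common real Hilbert space, such that
\begin{equation}\label{eq:coh}
R_S^\top R_T=M_T\qquad\text{whenever }S\subseteq T.
\end{equation}
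Thus $s$ is feasible in \eqref{eq:sdp} exactly when $s_\es=1$ and $(s_SB_S)$ is coherent. From \eqref{eq:coh},
\begin{equation}\label{eq:incr}
(R_S-R_T)^\top(R_S-R_T)=M_S-M_T\qquad\text{for }S\subseteq T,
\end{equation}
so coherent families are decreasing. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry. Hence the coherent families form a closed convex cone $\mathcal C$, and the feasible set of \eqref{eq:sdp} is compact. Neither \eqref{eq:sdp} nor $V$ changes in value under $B_S\mapsto C^\top B_SC$ with $\det C=1$, so in examples we may choose $B_\es$ freely. A matrix is called \emph{fresh} if its columns are orthogonal to all vectors introduced before it.

\begin{lemma}\label{lem:ellipsoid}
If $(M_S)$ is positive definite and decreasing, then $M'_S=(\det M_S)^{1/2}M_S$ is coherent.
\end{lemma}

\begin{proof}
The ellipsoids $E_S=\{x\in\mathbb R^d:x^\top M_Sx\le1\}$ increase with $S$. Let $\mu$ be the multiple of Lebesgue measure for which $\int_{|x|\le1}xx^\top d\mu=I$. By a linear change of variables, $\int_{E_S}xx^\top d\mu=(M_S')^{-1}$. In $L^2(\mu)$, set $R_S(x)=1_{E_S}(x)\,x^\top M_S'$. For $S\subseteq T$ we obtain $R_S^\top R_T=M'_S(M'_S)^{-1}M'_T=M_T'$.
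\end{proof}

\begin{lemma}\label{lem:realize}
Every interior point of $\mathcal C$ has the form $M_S=W^\top(I-P_S)W$ for some $W$ and some groups in a Euclidean space. The groups can be taken to have jointly independent columns, at most $d^2(d+1)J^2/2$ in each group.
\end{lemma}

\begin{proof}
We first approximate any coherent family using at most $dJ$ columns per group. Take $R_S$ as in \eqref{eq:coh}, in a finite-dimensional space $E$. Put $W=R_\es$ and $\xi_T=R_\es-R_T$, and let $E_S$ be the span of the columns of all $\xi_T$ with $T\in\cS$, $T\subseteq S$. For such $T$ we have $R_S^\top\xi_T=M_S-M_S=0$. Since $W=\xi_S+R_S$, the residual of $W$ on $E_S$ is $R_S$.

For each nonempty $T\in\cS$, choose $d$-column matrices $N_{T,i}$, $i\in T$, such that $\sum_{i\in T}N_{T,i}=0$ and any proper subfamily has independent columns. Place them in a space orthogonal to $E$, with orthogonal spaces for different $T$. For $\eta>0$, give group $i$ the columns of $N_{T,i}+\eta\xi_T$ for all $T\ni i$. If $T\subseteq S$, summing over $i\in T$ shows that the groups in $S$ span $\xi_T$, and hence every $N_{T,i}$. So their span is generated by
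\begin{enumerate}
\item[(a)] the space spanned by $E_S$ and the $N_{T,i}$ with $T\subseteq S$, which does not depend on $\eta$;
\item[(b)] the columns of $N_{T,i}+\eta\xi_T$ with $T\not\subseteq S$ and $i\in S\cap T$.
\end{enumerate}
At $\eta=0$ the vectors in (b) are independent and orthogonal to the space in (a). Thus, as $\eta\to0$, $P_S$ converges to the projection onto the sum of $E_S$ and a space orthogonal to $E$. It follows that $W^\top(I-P_S)W\to M_S$.

To make all columns independent, give each one a new coordinate of its own, equal to $\epsilon$. If $\bZ_S$ collects the old columns in $S$, then $W^\top P_SW$ becomes $W^\top\bZ_S(\bZ_S^\top\bZ_S+\epsilon^2I)^{-1}\bZ_S^\top W$, which tends to its old value as $\epsilon\to0$.

Let $\mathcal A$ be the convex cone generated by the families that arise from independent columns, at most $dJ$ per group. These families are coherent, with $R_S=(I-P_S)W$. We have shown that the closure of $\mathcal A$ is $\mathcal C$, so by convexity $\mathcal A$ contains the interior of $\mathcal C$. By Carath\'eodory's theorem, a point of $\mathcal A$ is a nonnegative combination of at most $Jd(d+1)/2$ generators. To realize the combination, put the corresponding designs in orthogonal spaces, rescale and add their matrices $W$, and pool their $i$th groups for each $i$.
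\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $s^*$ be the value of \eqref{eq:sdp}. If $\bZ$ produces the table, then $(M_S)$ is coherent, and after rescaling it gives a feasible point with $s_{[p]}=e^{-2L/d}$. Hence $e^{-2L/d}\le s^*$.

For the converse we need a feasible point in the interior of $\mathcal C$. The positive definite families with $M_S\succ M_T$ for all $S\subsetneq T$ form an open set, which contains $(\kappa^{-|S|}B_S)$ for large $\kappa$. The map $M\mapsto(\det M)^{1/2}M$ is a homeomorphism of the positive definite cone. By Lemma~\ref{lem:ellipsoid}, it sends this open set to an open subset of $\mathcal C$. This gives a feasible $s^\circ$ with $(s^\circ_SB_S)$ interior to $\mathcal C$. In particular $s^*>0$.

The feasible values of $s_{[p]}$ fill $[0,s^*]$. Indeed, for $0\le u\le1$ we may replace $R_{[p]}$ by $uR_{[p]}$ plus a fresh matrix with Gram matrix $(u-u^2)M_{[p]}$, which replaces $M_{[p]}$ by $uM_{[p]}$. So every value in $(0,s^*)$ is taken at a convex combination of a feasible point and $s^\circ$ that gives positive weight to $s^\circ$. Such a combination is interior to $\mathcal C$.

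Rescale it so that its entry at $\es$ is the observed $M_\es$, and apply Lemma~\ref{lem:realize}. Pad the groups with fresh orthonormal columns up to their prescribed sizes. Since $M_{[p]}\succ0$, the columns of the constructed $W$ and of the groups are jointly independent. Map their span isometrically into the orthogonal complement of $\bX$, sending the constructed $W$ to the observed one. This is possible because the two have the same Gram matrix. The images of the groups produce the table with the required strength.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:t}]
The lower bound is \eqref{eq:lower}. For the converse, let $\rho=(\hat\lambda_\es^2+\sigma_\es^2)^{1/2}$ and consider the table $(\hat\lambda_S,\sigma_S)=\rho\,(\tanh z_S,\sech z_S)$. It has the observed baseline, the prescribed $z_S$ and the stated $\SEF$. With $u_\pm=(\rho^{-1/2},\pm\rho^{1/2})^\top/\sqrt2$, we have
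\[
B_S=e^{z_S}u_+u_+^\top+e^{-z_S}u_-u_-^\top .
\]
Let $v_S$ be the largest total variation of $z$ along a nested sequence in $\cS$ from $\es$ to $S$. For $S\subseteq T$ we have $v_T-v_S\ge|z_T-z_S|$. Thus $\alpha_S=e^{z_S-v_S}$ and $\beta_S=e^{-z_S-v_S}$ are both nonincreasing in $S$. Set $s_S=e^{-v_S}$ and
\[
K_{ST}=\min(\alpha_S,\alpha_T)\,u_+u_+^\top+\min(\beta_S,\beta_T)\,u_-u_-^\top .
\]
The kernel $\min(\cdot,\cdot)$ is the covariance of Brownian motion, so $K\succeq0$. Also $K_{ST}=s_TB_T$ for $S\subseteq T$. Hence this table has $L^*\le v_{[p]}=V_t$, and Theorem~\ref{thm:sdp} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pattern}]
Each entry into or exit from $F$ changes $z$ by at least $z^*-|z_\es|$, so $V_t\ge a(F)(z^*-|z_\es|)$. Equality holds if $z_S=z_\es$ outside $F$, while on $F$ we take $z_S=z^*$ if $z_\es\ge0$ and $z_S=-z^*$ otherwise. Now apply Theorem~\ref{thm:t}.
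\end{proof}

The sharpness in Theorem~\ref{thm:factor} rests on three lemmas. The first treats a limiting linear problem, the second reduces to it, and the third passes to complete tables.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. An $\mathbb S$-valued kernel $\Gamma$ on a set is of \emph{negative type} if it is symmetric in its arguments, vanishes on the diagonal, and satisfies $\sum_{j,k}c_jc_k\Gamma(A_j,A_k)\preceq0$ whenever $\sum_jc_j=0$. Any kernel of the form $(R_A-R_{A'})^\top(R_A-R_{A'})$ is of negative type. Taking $c=(1,-1)$ and $c=(1,1,-2)$ gives
\begin{equation}\label{eq:tri}
0\preceq\Gamma(A,A')\preceq2\Gamma(A'',A)+2\Gamma(A'',A').
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\ell$ be a linear functional on $\mathbb S$, and let $\Phi(A)=A+\ell(A)I$. Suppose that some kernel $\Gamma$ of negative type on $\mathbb S$ satisfies $\Gamma(A,A')=\Phi(A-A')$ whenever $A\succeq A'$. Then $\ell(I)\ge d/2$.
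\end{lemma}

\begin{proof}
Applying \eqref{eq:tri} with $A''=A+\|A-A'\|I$, in the operator norm, shows that $\tr\Gamma(A,A')\le C\|A-A'\|$, where $C$ depends only on $\Phi$. So the kernels satisfying the hypothesis form a convex set that is compact for pointwise convergence. Translations of $\mathbb S$ act on it by commuting continuous affine maps. By the Markov--Kakutani theorem, the set of their common fixed points is nonempty. It is compact, convex and preserved by the dilations $\Gamma\mapsto u^{-1}\Gamma(u\,\cdot,u\,\cdot)$, $u>0$, so the same theorem applies again. We may therefore assume that $\Gamma(A,A')=\gamma(A-A')$, where $\gamma$ is even, positively homogeneous of degree one, and equal to $\Phi$ on positive semidefinite matrices.

Fix $x\in\mathbb R^d$. By the theorem of \citet{schoenberg}, $A\mapsto\exp\{-x^\top\gamma(A)x\}$ is positive definite. It is continuous at zero, so it is a characteristic function, and by homogeneity its law is symmetric and $1$-stable. The spectral representation of such laws \citep[Theorem~2.4.3]{samorodnitsky} gives a \emph{unique} finite symmetric measure $\mu_x$ on the unit sphere of $\mathbb S$ with
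\[
x^\top\gamma(A)x=\int|\tr(\Theta A)|\,\mu_x(d\Theta).
\]
Uniqueness extends to signed symmetric measures, by moving negative parts to the other side. Hence $\mu_x=\sum_{j,k}x_jx_k\mu_{jk}$, where $\mu_{jk}=(\mu_{e_j+e_k}-\mu_{e_j-e_k})/4$. Each $\mu_{jk}$ is dominated in absolute value by $\nu=\sum_j\mu_{e_j}$. Let $G(\Theta)$ be the matrix of their densities. It has trace one and, by testing on rational $x$, is positive semidefinite $\nu$-almost everywhere. Thus
\begin{equation}\label{eq:rep}
\gamma(A)=\int|\tr(\Theta A)|\,G(\Theta)\,\nu(d\Theta).
\end{equation}

For $A,A'\succeq0$ we have $\tr\gamma(A+A')=\tr\gamma(A)+\tr\gamma(A')$. By \eqref{eq:rep}, this forces $\tr(\Theta A)\tr(\Theta A')\ge0$ almost everywhere. Letting $A,A'$ range over a countable dense set, we see that almost every $\Theta$ is positive or negative semidefinite. Write $|\Theta|$ for whichever of $\pm\Theta$ is positive semidefinite. Then $\int\tr|\Theta|\,d\nu=\tr\Phi(I)=d\{1+\ell(I)\}$.

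Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Its fourth moments give
\[
\mathbb E\big[(\theta^\top|\Theta|\theta)(\theta^\top G\theta)\big]
=\frac{\tr|\Theta|+2\tr(|\Theta|G)}{d(d+2)}\le\frac{3\tr|\Theta|}{d(d+2)} .
\]
Using \eqref{eq:rep} at $A=\theta\theta^\top$, we conclude that
\[
1+\frac{\ell(I)}d=\mathbb E\big[\theta^\top\Phi(\theta\theta^\top)\theta\big]\le\frac{3\{1+\ell(I)\}}{d+2}.
\]
Since $d\ge2$, this rearranges to $\ell(I)\ge d/2$.
\end{proof}

\begin{lemma}\label{lem:gap}
For every $1\le c<1+d/2$ and $v>0$, some table has $V\le v$ and $L^*>cv$.
\end{lemma}

\begin{proof}
Suppose not. Let $\epsilon=e^{-2v/d}$ and $\mathcal P=\{H\in\mathbb S:\epsilon I\preceq H\preceq I\}$.

\emph{Finite tables.} Let $\mathcal Q\subset\mathcal P$ be finite and contain $I$ and $\epsilon I$. Use one group for each member of $\mathcal Q\setminus\{I\}$, and associate with $H\in\mathcal Q$ the specification $S(H)=\{H'\in\mathcal Q\setminus\{I\}:H'\succeq H\}$. Then $S(H)\subseteq S(H')$ if and only if $H\succeq H'$. Also $S(I)$ is empty and $S(\epsilon I)$ contains all the groups. Let $B_{S(H)}$ be the multiple of $H$ with determinant one. By Lemma~\ref{lem:dist}, this table has $V\le-\frac12\log\det(\epsilon I)=v$.

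By our supposition $L^*\le cv$. Theorem~\ref{thm:sdp} therefore gives a coherent family $\Psi(H)=g(H)H$ on $\mathcal Q$, with $g$ scalar, such that
\begin{equation}\label{eq:ends}
\Psi(I)=I,\qquad\Psi(\epsilon I)\succeq\epsilon^cI .
\end{equation}
By \eqref{eq:incr}, there is a kernel $\Gamma$ of negative type on $\mathcal Q$ with
\begin{equation}\label{eq:Gamma}
\Gamma(H,H')=\Psi(H)-\Psi(H')\qquad\text{whenever }H\succeq H'.
\end{equation}
Here $\epsilon^c\le g\le1/\epsilon$ and $0\preceq\Gamma\preceq4I$. All these conditions are closed, and each involves finitely many points. By Tychonoff's theorem, there are $g$ and $\Gamma$ that satisfy them on the whole of $\mathcal P$.

\emph{A point of differentiability.} The function $\tr\Psi$ is nondecreasing for $\succeq$. In a basis of $\mathbb S$ made of positive semidefinite matrices, it is thus nondecreasing in each coordinate. Such functions are differentiable almost everywhere \citep{chabrillac}. Hence $g(H)=\tr\Psi(H)/\tr H$ is differentiable almost everywhere in the interior of $\mathcal P$.

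Fix a small $\eta>0$. For $(1-\eta)I\prec H\prec I$, the function $u\mapsto\log\tr\Psi(e^uH)$ is nondecreasing on the interval $\log\{\epsilon/(1-\eta)\}<u<0$. By \eqref{eq:ends}, its total increase is at most $c\log(1/\epsilon)$, and so is the integral of its derivative. By Fubini's theorem, we can choose $H$ so that $g$ is differentiable at $e^uH$ for almost every $u$ in the interval. At one such point $H_0$, therefore,
\[
1+\frac{Dg(H_0)[H_0]}{g(H_0)}\ \le\ \frac{c\log(1/\epsilon)}{\log\{(1-\eta)/\epsilon\}}\ <\ 1+\frac d2,
\]
where the last inequality holds if $\eta$ is small enough.

\emph{Magnification.} Let $C=H_0^{1/2}$ and $\ell(A)=Dg(H_0)[CAC]/g(H_0)$, so that $\ell(I)<d/2$. On any finite subset of $\mathbb S$, and for all small $h>0$, the kernel
\[
\Gamma_h(A,A')=\frac{1}{h\,g(H_0)}\,C^{-1}\,\Gamma(H_0+hCAC,\ H_0+hCA'C)\,C^{-1}
\]
is defined and of negative type. If $A\succeq A'$, then \eqref{eq:Gamma} shows that it tends to $A-A'+\ell(A-A')I$ as $h\to0$. For other pairs it stays bounded, by \eqref{eq:tri} with a common upper bound $A''$. A pointwise cluster point of $\Gamma_h$ thus satisfies the hypothesis of Lemma~\ref{lem:linear}, which contradicts $\ell(I)<d/2$.
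\end{proof}

The tables just constructed need not extend to complete ones with the same nested length, because matrices need not have least upper bounds for $\succeq$. Instead, we replace $\cS$ by a lattice that imposes nearly the same constraints. The lattice is built by the deletion method of \citet{erdos}.

\begin{lemma}\label{lem:complete}
Let a table have nested length $V$ and minimum strength $L^*$, and let $\eta>0$. Then some complete table has nested length at most $V$ and minimum strength at least $L^*-\eta$.
\end{lemma}

\begin{proof}
\emph{A sparse graph.} For a large integer $h$, take vertices $(S,x)$ with $S\in\cS\setminus\{\es,[p]\}$ and $x\in[h]$. Whenever $S\subsetneq T$, join $(S,x)$ to $(T,y)$ independently with probability $\pi=(\log h)/h$. Fix such $S,T$, and let $a_{xy}$ be the indicators of these edges. Bernstein's inequality and a union bound over $4^h$ choices of signs show that, with probability tending to one,
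\[
\max_{u_x,w_y\in\{\pm1\}}\Big|\sum_{x,y}(a_{xy}-\pi)u_xw_y\Big|\le3h\sqrt{\log h}.
\]
The expected number of cycles of length at most $4J$ in the whole graph is at most $\sum_{k\le4J}(J\log h)^k=o(h)$. Choose a graph that satisfies the displayed bound for all $S\subsetneq T$ and has at most $h$ such cycles, and delete an edge from each of them. The displayed maximum remains $o(\pi h^2)$.

Grothendieck's inequality \citep[see][]{alon} states that this maximum grows by at most an absolute factor if the products of signs are replaced by inner products of vectors in the unit ball of a Hilbert space. So, uniformly over such vectors,
\begin{equation}\label{eq:mix}
\frac1{\pi h^2}\sum_{x,y}a_{xy}\langle u_x,w_y\rangle=\Big\langle\frac1h\sum_xu_x,\ \frac1h\sum_yw_y\Big\rangle+o(1).
\end{equation}

\emph{A lattice.} Direct each edge toward the larger specification, order the vertices by directed paths, and add a bottom and a top element. Call the resulting ordered set $\mathcal L$. It has an order-preserving map $\varphi$ onto $\cS$, which sends $(S,x)$ to $S$, the bottom to $\es$ and the top to $[p]$.

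Suppose two elements had distinct minimal upper bounds. All four would be vertices of the graph. Directed paths from the two elements to a minimal upper bound meet only at that bound. So they form a simple path between the two elements, with fewer than $2J$ edges, whose highest vertex is that bound. The two bounds give two different such paths, and hence a cycle of length less than $4J$. This is impossible. Thus any two elements have a least upper bound, and $\mathcal L$, being finite with a bottom, is a lattice.

\emph{The complete table.} Use one group for each element of $\mathcal L$ other than the bottom. To a set $U$ of groups assign the entry $B_{\varphi(\sup U)}$. Chains of sets $U$ map to chains in $\cS$, possibly with repetitions, so the nested length is at most $V$.

Take an optimal solution of \eqref{eq:sdp} for this table. Identify each $e\in\mathcal L$ with the set of groups at or below it. This gives $s_e$ and $R_e$, bounded uniformly in $h$, with $R_e^\top R_{e'}=s_{e'}B_{\varphi(e')}$ for $e\le e'$. Let $\bar s_S$ and $\bar R_S$ be their averages over $\varphi^{-1}(S)$. For $S\subsetneq T$,
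\[
\bar R_S^\top\bar R_T=\bar s_TB_T+o(1).
\]
This is exact if $S=\es$ or $T=[p]$. Otherwise, sum the identity for $R_e^\top R_{e'}$ over the edges between $S$ and $T$, and apply \eqref{eq:mix} to each entry on both sides, taking $u_x=1$ on the right. By convexity, $\bar R_S^\top\bar R_S\preceq\bar s_SB_S$, and adding a fresh matrix to $\bar R_S$ makes this an equality.

Consequently every limit point of $(\bar s_S)$, as $h\to\infty$, is feasible for the original table. Since $\bar s_{[p]}$ is the value of \eqref{eq:sdp} for the complete table, the lemma follows for large $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Summing Lemma~\ref{lem:dist} along chains gives $L^*\ge V$. Let $V_S$ be the length of the longest nested sequence from $\es$ to $S$. For $S\subseteq T$ we have $V_T\ge V_S+\delta(B_S,B_T)$, so the family $e^{-2V_S/d}B_S$ is decreasing. By Lemma~\ref{lem:ellipsoid}, $s_S=e^{-(1+2/d)V_S}$ is feasible in \eqref{eq:sdp}. Hence $L^*\le(1+d/2)V$, and $1+d/2=(q+3)/2$. Sharpness follows from Lemmas~\ref{lem:gap} and~\ref{lem:complete}.
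\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crown}]
\emph{Sufficiency.} It is enough to show that on a finite lattice without crowns every positive definite decreasing family is coherent, since this then applies to $(e^{-V_S}B_S)$. By the theorem of \citet{kelly}, the elements of such a lattice can be deleted one at a time so that a sublattice remains at each step. We use induction on the number of elements, the case of one element being trivial.

Let $x$ be the first element deleted, and suppose that $R_S$ has been constructed for all $S\ne x$. As $x$ is neither the join nor the meet of two other elements, it has at most one immediate predecessor $a$ and at most one immediate successor $b$. If there is no $b$, set $R_b=0$ and $M_b=0$. Put $E=M_x-M_b$. If there is no $a$, let $R_x$ be $R_b$ plus a fresh matrix with Gram matrix $E$, which satisfies \eqref{eq:coh}.

Otherwise put $G=M_a-M_b$, with pseudoinverse $G^+$. Since $0\preceq E\preceq G$, we have $GG^+E=E$ and $EG^+E\preceq E$. Let $N$ be fresh with Gram matrix $E-EG^+E$, and set
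\[
R_x=R_b+(R_a-R_b)G^+E+N .
\]
For $S\subseteq a$ we have $R_S^\top(R_a-R_b)=G$, so $R_S^\top R_x=M_b+E=M_x$. For $T\supseteq b$ we have $(R_a-R_b)^\top R_T=0$, so $R_x^\top R_T=M_T$. Finally $R_x^\top R_x=M_b+EG^+E+N^\top N=M_x$. This proves \eqref{eq:coh}.

\emph{A table on a cycle.} For $k\ge2$, let $C_k$ be the ordered set consisting of a bottom $0$, a top $1$, and elements $x_i,y_i$ with $x_i<y_i$ and $x_{i+1}<y_i$, indices modulo $k$. We construct a table on $C_k$ with $L^*>V$, where $L^*$ is understood through \eqref{eq:sdp}.

Choose pairwise linearly independent $a_1,\dots,a_k\in\mathbb R^2$. Define $b_1,\dots,b_k$ by requiring $\langle a_i,b_j\rangle=1$ whenever $x_i<y_j$, with the single exception $\langle a_1,b_k\rangle=-1$. Put $u_i=a_i/(1+|a_i|^2)^{1/2}$ and $w_j=b_j/(1+|b_j|^2)^{1/2}$, and set
\[
M_0=2I,\qquad M_{x_i}=2I-u_iu_i^\top,\qquad M_{y_j}=I+w_jw_j^\top,\qquad M_1=I .
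\]
If $x_i<y_j$, the vectors $(a_i,1)$ and $(b_j,-\langle a_i,b_j\rangle)$ are orthogonal in $\mathbb R^3$. So $M_{x_i}-M_{y_j}=I-u_iu_i^\top-w_jw_j^\top$ is the upper left block of a projection of rank one. Every step of every maximal chain is therefore positive semidefinite and singular. By Lemma~\ref{lem:dist}, in the table defined by these matrices all maximal chains have length $V=\log2$.

Suppose that $L^*=V$. An optimal solution of \eqref{eq:sdp} must then give equality in Lemma~\ref{lem:dist} at every such step. It is thus a multiple of $(M_S)$, and $(M_S)$ is coherent. By \eqref{eq:incr}, $\Delta=R_0-R_1$ has orthonormal columns, and
\[
R_0-R_{x_i}=e_iu_i^\top,\qquad R_{y_j}-R_1=f_jw_j^\top
\]
for some unit vectors $e_i,f_j$. From \eqref{eq:coh} we get $\Delta^\top e_i=u_i$ and $\Delta^\top f_j=w_j$, and $\langle e_i,f_j\rangle=0$ whenever $x_i<y_j$. Therefore the unit vectors
\[
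\tilde e_i=\frac{e_i-\Delta u_i}{(1-|u_i|^2)^{1/2}},\qquad\tilde f_j=\frac{f_j-\Delta w_j}{(1-|w_j|^2)^{1/2}}
\]
have inner product $-\langle a_i,b_j\rangle=\pm1$ whenever $x_i<y_j$. It follows that $\tilde e_1=-\tilde f_1=\tilde e_2=\dots=\tilde e_k=-\tilde f_k=-\tilde e_1$, a contradiction.

\emph{Necessity.} It suffices to find a copy of some $C_k$ in $\cS$, with $0=\es$ and $1=[p]$, and an order-preserving map $\psi:\cS\to C_k$ that fixes it. The table $(B_{\psi(S)})$ then has the same nested length as the table on $C_k$. By restriction of feasible points, its minimum strength is at least as large.

If $\cS$ contains a crown, the crown together with $\es$ and $[p]$ is a copy of $C_k$ with $k\ge3$, which is itself a lattice. Let $\psi(S)$ be the least upper bound, in $C_k$, of the members of $C_k$ contained in $S$.

If $\cS$ is not a lattice, some $x_1,x_2$ have distinct minimal upper bounds $y_1,y_2$, which gives a copy of $C_2$. By minimality, no member of $\cS$ lies above both $x_i$ and below both $y_j$. Set $\psi(S)=[p]$ if $S$ lies below neither $y_j$, and $\psi(S)=y_j$ if it lies below $y_j$ only. If $S$ lies below both, set $\psi(S)=x_i$ when $S\supseteq x_i$, and $\psi(S)=\es$ when it contains neither. In both cases $\psi$ preserves order and fixes $C_k$.
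\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ellipse}]
Apply \eqref{eq:lower} and Theorems~\ref{thm:sdp} and~\ref{thm:crown} to $\cS=\{\es,S,[p]\}$. The bound on $z_S$ follows from $|2z_S-z_\es-z_{[p]}|\le V_t$.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:triangle}]
Consider the operators
\[
E=\sum_iP_{\{i\}}\otimes\theta_i\theta_i^\top,\qquad
G=\sum_j(P_{[3]}-P_{[3]\setminus\{j\}})\otimes\phi_j\phi_j^\top .
\]
Since $\sum_i\theta_i\theta_i^\top=\sum_j\phi_j\phi_j^\top=\frac32I$, each lies between $0$ and $\frac32P_{[3]}\otimes I$. Moreover $EG=0$: in the term $(i,j)$ of the product, the first tensor factor vanishes if $i\ne j$, and the second if $i=j$. Their ranges are thus orthogonal, and $E+G\preceq\frac32P_{[3]}\otimes I$. Evaluating this quadratic form at $W\in\mathbb R^n\otimes\mathbb R^2$ gives \eqref{eq:bell}.

Suppose $\bZ$ produces the table, and rescale so that $M_\es=I$ and $M_{[3]}=sI$ with $s=e^{-L}$. As $M_{\{i\}}\preceq I$ is a multiple of $B_{\{i\}}$, we have $\theta_i^\top M_{\{i\}}\theta_i\le e^{-2r}$. Likewise $M_{[3]\setminus\{i\}}\succeq sI$ gives $\phi_i^\top M_{[3]\setminus\{i\}}\phi_i\ge se^{2r}$. So \eqref{eq:bell} yields $1-e^{-2r}+s(e^{2r}-1)\le1-s$, that is, $L\ge4r$.

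For the reverse inequality, enlarge the ordered set by an element with entry $I$ that lies above all singletons and below all pairs. The result is a lattice without crowns, of nested length $4r$. The sufficiency argument for Theorem~\ref{thm:crown} uses only the order, and restricting its solution gives $L^*\le4r$.

Finally, a maximal chain of the original table goes from the center to a vertex, then to another vertex, and back to the center. The formula for $V$ follows from $\delta(I,B_{\{i\}})=r$ and $\frac12\tr(B_{\{i\}}^{-1}B_{\{j\}})=\cosh^2r+\frac12\sinh^2r$ for $i\ne j$.
\end{proof}

\end{document}
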